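# GENERIC SCALARIZATION AND THE CRITICAL GROWTH ORDER OF EFFICIENT SOLUTIONS OF CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

AMS Subject Classification: 90C29, 90C31, 52A20

**Summary.** We consider cone convex problems with $n$ variables and $p$ objectives, under a compatible preorder whose polar cone has dimension $m$. After almost any linear perturbation of the objective, ordinary scalarization characterizes efficiency, and the efficient solutions satisfy a growth condition of every order $\alpha>m+1$, uniformly on bounded sets. For every preorder with $m\ge2$ this range is exact: there is a differentiable problem for which the order $m+1$ fails after almost every perturbation. The perturbations for which an order $\alpha>m+1$ fails form a set of Hausdorff dimension at most $pn-1+m/(\alpha-1)$, and some problem with $n=m\ge 2$ attains this bound. For closed cones and locally Lipschitz objectives, lexicographic multipliers with two rows, both in the polar cone, suffice after almost every perturbation.

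## INTRODUCTION

An efficient solution of a convex vector problem minimizes a weighted sum of the objectives, but the converse may fail. Gorokhovik (1986) obtained an exact characterization by replacing the weight vector with a matrix, which may have as many rows as there are objectives, and comparing values lexicographically. For the Pareto order see also Martínez-Legaz (1988) and Che, Kim, Kojima and Ryan (2020). Martínez-Legaz (1990) showed that polyhedrality simplifies this characterization. If the admissible set is a polyhedron, values can be compared componentwise; if the ordering cone is polyhedral, the rows of the matrix can be taken in the polar cone. The purpose of this paper is to determine what can be obtained when polyhedrality is replaced by general position, that is, when the convex data are arbitrary and a generic linear map is added to the objective.

We shall see that one weighted sum is then both necessary and sufficient for efficiency (Theorem 4). Our main result measures how robust this is. For the Pareto order, let $f_1,\dots,f_p$ be continuous convex functions on a compact convex set. After almost any linear perturbation, for each $\alpha>p+1$ there is $c>0$ such that

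$$\max_i\,\big(f_i(x)-f_i(\hat x)\big)\ \ge\ c\,|x-\hat x|^{\alpha}$$

for all admissible $x$ and all efficient $\hat x$ simultaneously. The threshold $p+1$ does not involve the number of variables, and for $p\ge2$ the statement is false with $\alpha=p+1$. We prove this for every compatible preorder, with $p$ replaced by the dimension of the polar cone (Corollary 10), and we find the largest possible dimension of the set of exceptional perturbations (Theorems 3 and 11). For closed pointed cones with interior points, compact admissible sets and Lipschitz objectives, we deduce generic Hölder stability of the whole efficient set and a rate in the density theorem of Arrow, Barankin and Blackwell (1953).

With one objective, generic growth of order $2$ is a classical consequence of Alexandrov's theorem on second derivatives [see Drusvyatskiy, Ioffe and Lewis (2016)]. Thus the critical order is attained in that case only. With several objectives, growth conditions of this type appear in the notion of strict efficiency of Jiménez (2002) and among the hypotheses of stability results such as those of Bednarczuk (2002). Generic linear perturbations of smooth strongly convex problems were studied by Hamada and Ichiki (2021).

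The closest earlier work belongs to convex geometry. Ewald, Larman and Rogers (1970) proved that the directions of the segments in the boundary of a convex body form a set of codimension at least one. For linear objectives, the almost everywhere equivalence of efficiency and scalarization can be deduced from this theorem and its extensions [see Zalgaller (1972) and Section 2.3 in Schneider (2014)]. Our upper bound follows their method of parallel sections. Lemma 1 is a form of their volume estimate [see also Fu, Pokorný and Rataj (2017)], of which we give a short proof using the regions of Macbeath (1952). To our knowledge, the critical order, its failure at the endpoint and the dimension formula are new.

## DEFINITIONS AND NOTATION

Let $D\subset R^p$ be a convex cone which contains $0$ and is not a subspace. We write $y\preceq y'$ if $y'-y\in D$, and put

$$D_S=D\setminus(-D),\qquad D^0=\{\lambda\mid \lambda^Td\ge0\ \text{ for all } d\in D\},\qquad m=\dim D^0 .$$

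Thus $m\ge1$, and $m=p$ when $D$ is closed and pointed. The symbols $\ge$ and $\ge_L$ stand for the componentwise and the lexicographical order. Vectors and matrices carry the Euclidean norm $|\cdot|$, and $U$ is the closed unit ball. The dimension of a set of matrices is its Hausdorff dimension.

We denote by $\kappa$ the least number of rows of a matrix $A$ with $Ad>_L0$ for all $d\in D_S$. Such matrices exist by Gorokhovik's theorem [Theorem 1 in Martínez-Legaz (1990)] applied to a singleton. If $D$ is closed, then $\kappa=1$.

The extent to which $y\preceq0$ fails is measured by

$$\Delta(y)=\operatorname{dist}(y,-D)=\max\{\lambda^Ty\mid\lambda\in D^0\cap U\}.$$

We fix an $m\times p$ matrix $Q$ whose rows are an orthonormal basis of the span of $D^0$. Its kernel is the largest subspace contained in $\operatorname{cl}D$. Hence $D'=Q(\operatorname{cl}D)$ is a closed cone and $\Delta(y)=\operatorname{dist}(Qy,-D')$.

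Throughout, $X\subset R^n$ is nonempty and convex, and $f:X\to R^p$ is $D$-convex. This means that the *convexity defects*

$$(1-\theta)f(x)+\theta f(x')-f\big((1-\theta)x+\theta x'\big)\qquad(x,x'\in X,\ 0\le\theta\le1)$$

belong to $D$. For a $p\times n$ matrix $C$, problem $(P_C)$ is that of minimizing $f_C(x)=f(x)+Cx$ over $X$. A point $\hat x\in X$ is *efficient* if no $x\in X$ satisfies $f_C(\hat x)-f_C(x)\in D_S$.

We call $y\in R^p$ a *lower point* if some $\lambda\in D^0\setminus\{0\}$ satisfies $\lambda^Ty\le\lambda^Tf_C(x)$ for all $x\in X$. We call $\hat x\in X$ *supported* if $f_C(\hat x)$ is a lower point. Every efficient $\hat x$ is supported, as one sees by separating the disjoint convex sets $f_C(X)+D$ and $f_C(\hat x)-D_S$.

Problem $(P_C)$ has *growth of order* $\alpha$ if for every $R>0$ there is $c>0$ such that

$$\Delta\big(f_C(x)-f_C(\hat x)\big)\ge c\,|x-\hat x|^\alpha \tag{1}$$

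whenever $\hat x$ is efficient, $x\in X$ and $|x|,|\hat x|,|f(\hat x)|\le R$. It has *strong growth of order* $\alpha$ if for every $R>0$ there is $c>0$ such that

$$\max\big\{\Delta(f_C(x)-y),\ \Delta(f_C(x')-y)\big\}\ge c\,|x-x'|^\alpha \tag{2}$$

whenever $y$ is a lower point, $x,x'\in X$ and $|x|,|x'|,|y|\le R$. Taking $x'=\hat x$ and $y=f_C(\hat x)$ shows that strong growth implies growth. Both properties persist when $\alpha$ increases.

## CHARACTERIZATIONS OF EFFICIENT SOLUTIONS IN GENERAL POSITION

The results of this section rest on the following estimate.

**Lemma 1:** Let $A,B\subset R^m$ be nonempty compact convex sets, $t>0$ and $S=A+B+3tU$. Call a pair $(a,b)$ admissible if $a\in A+tU$, $b\in B+tU$ and, for some unit vector $\lambda$,

$$\lambda^Ta\le\min_{y\in A}\lambda^Ty,\qquad \lambda^Tb\le\min_{y\in B}\lambda^Ty .$$

Then the differences $a-b$ of admissible pairs form a set of volume at most $4\cdot9^m\,t\cdot\operatorname{area}(\operatorname{bd}S)$.

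**Proof:** For $z\in S$ let $M(z)=(S-z)\cap(z-S)$. If $z=a+b$ with $(a,b)$ admissible, then $M(z)\supset tU$ and $\lambda^Tz\le\min_{y\in S}\lambda^Ty+3t$. Hence $\lambda^Tu\le3t$ for $u\in M(z)$, so $z+\frac13M(z)$ consists of points of $S$ within $4t$ of its boundary. The set of all such points has volume at most $4t\cdot\operatorname{area}(\operatorname{bd}S)$.

Take a maximal family of sums $z_i=a_i+b_i$ of admissible pairs such that the sets $z_i+\frac13M(z_i)$ are disjoint. It is finite. Let $(a,b)$ be admissible and $z=a+b$. By maximality, $z_i+u/3=z+u'/3$ for some $i$, $u\in M(z_i)$ and $u'\in M(z)$. The convex set $P=S-z_i$ contains $-u$ and $z+u'-z_i=u+2(z_i-z)$, and therefore contains $z_i-z$. It also contains $a-a_i$ and $b-b_i$, since $a+b_i$ and $a_i+b$ lie in $S$. Consequently

$$(a-b)-(a_i-b_i)=2(a-a_i)+(z_i-z)\in3P,$$
$$(a_i-b_i)-(a-b)=2(b-b_i)+(z_i-z)\in3P .$$

Thus the sets $a_i-b_i+3M(z_i)$ cover all the differences. The sum of their volumes is $9^m$ times the volume of the disjoint union of the sets $z_i+\frac13M(z_i)$. ∎

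Let $Z\subset R^n\times R^m$ be compact and convex. For an $m\times n$ matrix $V$ put $\pi_V(x,w)=w+Vx$. We say that $V$ is *$(\ell,t)$-degenerate* for $Z$ if there are $(x,w),(x',w')\in Z$, $y\in R^m$ and a unit vector $\lambda$ such that

$$|x-x'|\ge\ell,\qquad \pi_V(x,w),\ \pi_V(x',w')\in y+tU,\qquad \lambda^Ty\le\min_Z\lambda^T\pi_V. \tag{3}$$

**Lemma 2:** Let $Z\subset RU$ and $\ell,\delta\in(0,1]$. The $(\ell,\delta\ell)$-degenerate matrices of norm at most $R$ can be covered by $K\ell^{-m}\delta^{1-mn}$ balls of radius $\delta$, where $K$ depends only on $m,n,R$.

**Proof:** The letter $K$ will denote various constants depending only on $m,n,R$. We first show that, for all $\ell>0$ and $0<t\le5\ell$,

$$\operatorname{vol}\{V\mid |V|\le R+1,\ V\text{ is }(\ell,t)\text{-degenerate}\}\le Kt\,\ell^{-m-1}. \tag{4}$$

We may assume $\ell\le2R$, since otherwise the set is empty. Put $h=\ell/(2\sqrt n)$. Under (3), the segment from $(x,w)$ to $(x',w')$ meets two hyperplanes $x_j=ih$ and $x_j=(i+1)h$, with $i$ an integer. There are at most $K/\ell$ possible pairs $(i,j)$, and the matrices corresponding to each pair form a closed set.

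Fix $(i,j)$ and all columns of $V$ except the $j$-th one, $v$. Let $V_0$ be $V$ with this column replaced by $0$, and let $A,B$ be the images under $\pi_{V_0}$ of the two sections of $Z$. The whole segment is mapped by $\pi_V$ into $y+tU$. Hence the pair $(y-ihv,\ y-(i+1)hv)$ is admissible in the sense of Lemma 1. Its difference is $hv$, so $v$ lies in a set of volume at most $Kt\ell^{-m}$. Fubini's theorem and summation over $(i,j)$ give (4).

Now let $V$ satisfy (3) with $t=\delta\ell$. By shortening the segment we may assume $|x-x'|=\ell$. Let $|V'-V|\le\delta$, and let

$$y'=\pi_{V'}(x,w)-s\lambda=\pi_{V'}(x'',w''),\qquad (x'',w'')\in Z,$$

with $s\ge0$ as large as possible. Then $y'$ is a boundary point of $\pi_{V'}(Z)$, so a supporting hyperplane passes through it. By (3), $\lambda^T\pi_V(x'',w'')\ge\lambda^T\pi_V(x,w)-t$, whence $s\le t+\delta|x''-x|$.

If $|x''-x|\le\ell$, then $\pi_{V'}(x,w)$ and $\pi_{V'}(x',w')$ are within $5t$ of $y'$. Otherwise $2^i\ell\le|x''-x|<2^{i+1}\ell$ for some $i\ge0$, and $\pi_{V'}(x,w)$ and $\pi_{V'}(x'',w'')$ are within $3\delta2^i\ell$ of $y'$. In either case $V'$ is $(2^i\ell,\,5\delta2^i\ell)$-degenerate for some $i\ge0$.

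Summing (4) over $i$, we find that the $\delta$-neighbourhood of the set to be covered has volume at most $K\delta\ell^{-m}$. A maximal $\delta$-separated subset provides the centres of the balls. ∎

**Theorem 3:** For any $\alpha>m+1$, the matrices $C$ for which $(P_C)$ does not have strong growth of order $\alpha$ form a set of dimension at most

$$pn-1+\frac{m}{\alpha-1}.$$

In particular, for almost every $C$, problem $(P_C)$ has strong growth of all orders $\alpha>m+1$.

**Proof:** For each positive integer $R$ let $Z_R$ be the closure of the convex set

$$\{(x,w)\mid x\in X,\ w\in Qf(x)+D',\ |(x,w)|\le R\}.$$

Let $N_R$ consist of the matrices $V$ with $|V|\le R$ which are $(2^{-k},2^{-k\alpha})$-degenerate for $Z_R$ for infinitely many $k\geq 1$. Put $\delta_k=2^{-k(\alpha-1)}$ and $\gamma=mn-1+m/(\alpha-1)$. By Lemma 2, the matrices corresponding to a given $k$ are covered by $K\delta_k^{-\gamma}$ balls of radius $\delta_k$. Since $\sum_k\delta_k^\varepsilon<\infty$ for all $\varepsilon>0$, we get $\dim N_R\le\gamma$. Hence the matrices $C$ with $QC\in\bigcup_RN_R$ form a set of dimension at most $\gamma+(p-m)n$, which is the stated bound.

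Take any other $C$ and put $V=QC$. Let $x,x',y$ be as in (2), with $x\ne x'$ and norms at most $R_0$, and let $t$ be the left side of (2). We may assume $t\le1$. There are $w\in Qf(x)+D'$ and $w'\in Qf(x')+D'$ such that $w+Vx$ and $w'+Vx'$ are within $t$ of $Qy$. Both $(x,w)$ and $(x',w')$ lie in $Z_R$ for an integer $R\ge|V|$ depending only on $R_0$ and $C$. If the unit vector $\lambda\in D^0$ shows that $y$ is a lower point, then $Q\lambda$ is a unit vector and $(Q\lambda)^TQy\le\min_{Z_R}(Q\lambda)^T\pi_V$.

Since $V\notin N_R$, there is $k_0$, depending only on $R$ and $V$, such that $t>2^{-k\alpha}$ whenever $k\ge k_0$ and $2^{-k}\le|x-x'|$. The least such $k$ satisfies $2^{-k}\ge\min\{2^{-k_0},|x-x'|/2\}$. As $|x-x'|\le2R_0$, this gives (2).

The last assertion follows by letting $\alpha$ decrease to $m+1$ along a sequence. ∎

We can now characterize efficient solutions with no polyhedrality assumption.

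**Theorem 4:** There is a set $N$ of dimension at most $pn-1$ such that, for any $C\notin N$ and $\hat x\in X$, the following statements are equivalent:

1°) $\hat x$ is an efficient solution to $(P_C)$.

2°) $\hat x$ minimizes $\lambda^Tf_C$ over $X$ for some $\lambda\in D^0\setminus\{0\}$.

If $f$ is locally Lipschitz on $X$, they are also equivalent to:

3°) There exists a $(\kappa+1)\times p$ matrix $M$ such that

$$Md>_L0\ \text{ for all } d\in D_S,\qquad Mf_C(x)\ge_LMf_C(\hat x)\ \text{ for all } x\in X .$$

If moreover $D$ is closed, $M$ has two rows and both can be taken in $D^0$.

**Proof:** Let $N$ be the set of those $C$ for which $(P_C)$ has strong growth of no order. By Theorem 3, $\dim N\le pn-1$. We already know that 1°) implies 2°), and 3°) clearly implies 1°). Under 2°), inequality (2) shows that $f_C(x)\preceq f_C(\hat x)$ forces $x=\hat x$, so 1°) holds.

Assume 2°) and let $f$ be locally Lipschitz. Let $S_0$ be the convex set of minimizers of $\lambda^Tf_C$. Put $D_\lambda=\{d\in D\mid\lambda^Td=0\}$ and $E=D_\lambda-D_\lambda$, and let $\Pi$ be the orthogonal projection onto $E^\perp$. The convexity defects of $f_C$ on $S_0$ lie in $D_\lambda$, so $\Pi f_C$ is affine on $S_0$.

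This map is also injective. Indeed, if $x,x'\in S_0$ have the same image, then $f_C(x)+d=f_C(x')+d'$ for some $d,d'\in D_\lambda$. This common value is a lower point, and (2) gives $x=x'$. It follows that for every $\xi\in R^n$ there is $b\in E^\perp$ with

$$b^T\big(f_C(x)-f_C(\hat x)\big)=-\xi^T(x-\hat x)\qquad(x\in S_0). \tag{5}$$

Let $A=(a_1,\dots,a_\kappa)^T$ satisfy $Ad>_L0$ on $D_S$. After composing $A$ with a projection along $D\cap(-D)$, we may assume that it vanishes on this subspace, so that $Ad\ge_L0$ on $D$. We construct successively $\mu_i\in a_i+E^\perp$ such that the set $S_i$ of minimizers of $\mu_i^Tf_C$ over $S_{i-1}$ is convex and contains $\hat x$.

A convexity defect $d$ on $S_{i-1}$ lies in $D_\lambda$ and satisfies $a_j^Td=\mu_j^Td=0$ for $j<i$. Hence $a_i^Td\ge0$, that is, $a_i^Tf_C$ is convex on $S_{i-1}$. Being Lipschitz near $\hat x$, it has a subgradient $\xi$ there relative to $S_{i-1}$ [Theorem 23.3 in Rockafellar (1970)]. We take $\mu_i=a_i+b$, with $b$ as in (5).

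The matrix $M=(\lambda,\mu_1,\dots,\mu_\kappa)^T$ satisfies the second condition in 3°). For $d\in D_S$, either $\lambda^Td>0$, or $d\in E$ and $Md=(0,Ad)>_L0$. This proves 3°).

Finally, let $D$ be closed. The unit vectors of $D$ orthogonal to $D\cap(-D)$ form a compact set, on which $\lambda^Td\ge0$, and $\mu_1^Td>0$ wherever $\lambda^Td=0$. Both functionals vanish on $D\cap(-D)$. Hence $\mu_1+s\lambda\in D^0$ for large $s$, and this vector may replace $\mu_1$. ∎

The last assertion is the conclusion of Corollary 10 in Martínez-Legaz (1990), without polyhedrality of $D$ and with only two rows. The second row cannot be omitted in general. For example, let $X$ be a disc, $f=0$, $D=R^2_+$ and $C$ nonsingular; then the end points of the efficient arc minimize no strictly positive weighted sum.

The quantitative content of Theorem 3 yields the following.

**Corollary 5:** Let $D$ be closed and pointed with nonempty interior, $X$ compact, $f$ Lipschitz and $\mu\in\operatorname{int}D^0$. For almost every $C$ and every $\alpha>p+1$ there is $K$ such that, for $0<\varepsilon\le1$:

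1°) If $\varphi:X\to R^p$ is continuous and $|\varphi-f_C|\le\varepsilon$ on $X$, the sets of efficient solutions for $\varphi$ and for $f_C$ are within Hausdorff distance $K\varepsilon^{1/\alpha}$.

2°) Every efficient solution to $(P_C)$ is within $K\varepsilon^{1/(\alpha-1)}$ of a minimizer of $(\lambda+\varepsilon\mu)^Tf_C$, for some $\lambda\in D^0\cap U$.

**Proof:** Let $\hat x$ be efficient for $f_C$. A minimizer $x$ of $\mu^T\varphi$ subject to $\varphi(x)\preceq\varphi(\hat x)$ is efficient for $\varphi$ and satisfies $\Delta(f_C(x)-f_C(\hat x))\le2\varepsilon$, so (1) applies.

Conversely, let $x$ be efficient for $\varphi$. Fix $d$ with $d+U\subset D$, and take the largest $s\ge0$ for which $y=f_C(x)-sd$ lies in the closed convex set $f_C(X)+D$. Then $s\le2\varepsilon$, since otherwise $\varphi(x)-\varphi(x')\in\operatorname{int}D$ for some $x'\in X$. Being a boundary point of this set, $y$ is a lower point. Choosing an efficient $\hat x$ with $f_C(\hat x)\preceq y$ and applying (2) to $x,\hat x,y$ completes the proof of 1°).

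For 2°), let $(x,\lambda)$ be a saddle point of $(\lambda+\varepsilon\mu)^T(f_C(x)-f_C(\hat x))$ on $X\times(D^0\cap U)$. The saddle value is at most $0$. Hence $\Delta(f_C(x)-f_C(\hat x))\le\varepsilon L|\mu|\,|x-\hat x|$, where $L$ is a Lipschitz constant of $f_C$, and (1) gives the result. ∎

## SHARPNESS OF THE GROWTH ORDER

In this section $m\ge2$. Our examples have $X=R^m$ and

$$f(x)=g(x)\,d_0,$$

where $g$ is a real convex function and $d_0\in D$ satisfies $Qd_0\ne0$. Such a $d_0$ exists because $D$ is not a subspace.

When $QC$ is nonsingular, we define a unit vector $e=e_C$ and a number $s=s_C<0$ by $-e/s=(QC)^{-1}Qd_0$. The map $C\mapsto(e_C,s_C)$ is a submersion, and

$$Q\big(f_C(x+\theta e)-f_C(x)\big)=\big(g(x+\theta e)-g(x)-s\theta\big)\,Qd_0. \tag{6}$$

Let $H(e,s)=\{k\mid e^Tk=s\}$, and let $O_C$ be the open set $\{-C^T\lambda\mid\lambda\in\operatorname{ri}D^0\}$. For $\lambda\in\operatorname{ri}D^0$ we have $\lambda^Td_0>0$. The point $k=-C^T\lambda$ belongs to $H(e_C,s_C)$ exactly when $\lambda^Td_0=1$, and then $\lambda^Tf_C(x)=g(x)-k^Tx$. Thus $O_C$ meets $H(e_C,s_C)$, and

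$$\nabla g(\hat x)\in O_C\cap H(e_C,s_C)\quad\Longrightarrow\quad\hat x\text{ is supported.} \tag{7}$$

We shall assemble $g$ from small pieces. A *system* consists of the following data, for $\nu=1,2,\dots$:

- numbers $\rho_\nu\in(0,1]$ tending to $0$, with which we associate $a_\nu=4^{-m}2^{-\nu-1}$ and $r_\nu=a_\nu\rho_\nu/(4\sqrt m)$;
- a set $P_\nu\subset R^m$ formed by one point from each cube of the grid of mesh $\rho_\nu$;
- for each $z\in P_\nu$, a convex function $w_{\nu,z}$ with Lipschitz constant at most $\rho_\nu/4$, defined on a closed cube of side $r_\nu$ with a vertex at $0$ (not necessarily parallel to the axes).

By the *slopes* of a function along a segment with unit direction $e$ we mean its difference quotients on that segment, oriented by $e$.

**Lemma 6:** For every system there is a convex function $g:R^m\to R$ with Lipschitz gradient having the following property. Let $\alpha\ge2$, let $QC$ be nonsingular, and let $C$ lie outside the set $N$ of Theorem 4. Let $\Gamma\subset O_C$ be compact. Suppose that for infinitely many $\nu$ there are $z\in P_\nu\cap\Gamma$ and a segment of direction $e_C$ and length $\ell_\nu>0$, interior to the domain of $w_{\nu,z}$, along which the slopes of $w_{\nu,z}$ differ from $s_C-e_C^Tz$ by at most $\delta_\nu$. If $\delta_\nu/\ell_\nu^{\alpha-1}\to0$, then $(P_C)$ does not have growth of order $\alpha$.

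**Proof:** Normalize each $w=w_{\nu,z}$ to have minimum $0$. Its conjugate then satisfies $|w^*(k)|\le a_\nu\rho_\nu|k|/4$. Put

$$\beta_{\nu,z}(k)=\max\big\{0,\ w^*(k-z)+a_\nu(\rho_\nu^2/2-|k-z|^2)\big\}.$$

This function vanishes for $|k-z|\ge\rho_\nu$, equals the second expression for $|k-z|\le\rho_\nu/2$, and is at most $a_\nu$. It becomes convex when $a_\nu|k|^2$ is added.

For fixed $\nu$, every point has a neighbourhood meeting the supports of at most $4^m$ of these functions. Since $\sum_\nu4^ma_\nu=1/2$, the function

$$h(k)=|k|^2+\sum_\nu\sum_{z\in P_\nu}\beta_{\nu,z}(k)$$

differs from $|k|^2$ by at most $1/2$, and $h(k)-|k|^2/2$ is convex. For the same reason,

$$h(k)-w_{\nu,z}^*(k-z)-|k|^2/2\quad\text{is convex for }|k-z|<\rho_\nu/2. \tag{8}$$

Let $g=h^*$. Its gradient is $1$-Lipschitz, and $g(x)-|x|^2/4$ is bounded.

Consider one of the given indices $\nu$, and drop the subscripts. Let $x_0$ be the midpoint of the segment, $k_0\in\partial w(x_0)$ and $k_1=z+k_0$. Then $|k_0|\le\rho/4$ and $|e^Tk_1-s|\le\delta$. For $|\theta|\le\ell/2$ we have $w(x_0+\theta e)\le w(x_0)+\theta e^Tk_0+\delta\ell$, and therefore

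$$w^*(k)\ge w^*(k_0)+(k-k_0)^T(x_0+\theta e)-\delta\ell\qquad\text{for all }k .$$

Let $x_1$ be the sum of $x_0$ and a subgradient at $k_1$ of $h-w^*(\cdot-z)$, taken on the ball in (8). Then $x_1\in\partial h(k_1)$, and for $|k-k_1|\le\rho/8$,

$$h(k)-h(k_1)-(k-k_1)^T(x_1+\theta e)\ \ge\ |k-k_1|^2/2-\delta\ell .$$

For large $\nu$ we have $\delta\ell\le\rho^2/128$, because $\delta=o(\ell)$ and $\ell\le\rho$. The left side is convex in $k$, zero at $k_1$ and nonnegative on the sphere $|k-k_1|=\rho/8$. It is therefore at least $-\delta\ell$ on all of $R^m$. Thus the nonnegative function $g(x)-k_1^Tx+h(k_1)$ is at most $\delta\ell$ at the points $x_1+\theta e$ with $|\theta|\le\ell/2$.

Let $\hat\theta$ minimize $g(x_1+\theta e)-s\theta$ over $R$, and put $\hat x=x_1+\hat\theta e$. Choose $\theta=\pm\ell/2$ with $|\theta-\hat\theta|\ge\ell/2$, and put $x=x_1+\theta e$. Then $g(x)-g(\hat x)\le k_1^T(x-\hat x)+\delta\ell$, whence

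$$0\le g(x)-g(\hat x)-s(\theta-\hat\theta)\le3\delta|x-\hat x|\le3\cdot2^{\alpha-1}\,\frac{\delta}{\ell^{\alpha-1}}\,|x-\hat x|^\alpha. \tag{9}$$

As $\nu$ varies, $k_1$ stays bounded, and hence so do $x_1$, $x$ and $\hat x$. We have $e^T\nabla g(\hat x)=s$ and, by strong convexity of $h$,

$$|\nabla g(\hat x)-k_1|^2\le(\nabla g(\hat x)-k_1)^T(\hat x-x_1)=\hat\theta\,(s-e^Tk_1)\to0 .$$

Since also $k_1-z\to0$, we get $\nabla g(\hat x)\in O_C$ for large $\nu$. By (7) and Theorem 4, $\hat x$ is efficient. Now (6) and (9) contradict (1). ∎

Let $\sigma$ be the uniform probability on the unit sphere $S^{m-1}$. On pairs $(e,s)\in S^{m-1}\times R$ we use the product of $\sigma$ and Lebesgue measure, denoted by mes. The next lemma spreads small sets of pairs by random motions, a device familiar from Stein (1961).

**Lemma 7:** Let $\Phi_\nu\subset S^{m-1}\times[-\varepsilon_\nu,\varepsilon_\nu]$ be Borel sets, with $\varepsilon_\nu\to0$ and $\operatorname{mes}\Phi_\nu\ge\nu\rho_\nu^m$. One can choose the sets $P_\nu$ and orthogonal matrices $T_{\nu,z}$ so that almost every $(e,s)$ has the following property: for every ball $\Gamma$ whose interior meets $H(e,s)$ and all large $\nu$, some $z\in P_\nu\cap\Gamma$ satisfies $(T_{\nu,z}^Te,\ s-e^Tz)\in\Phi_\nu$.

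**Proof:** Choose all points and matrices independently and uniformly. Fix $(e,s)$ and $\Gamma$. The sections of $\Gamma$ by hyperplanes parallel and sufficiently close to $H(e,s)$ have area at least some $a>0$. For large $\nu$, the probabilities of success in the individual cubes add up to

$$\rho_\nu^{-m}\int_\Gamma\sigma\{e'\mid(e',s-e^Tz)\in\Phi_\nu\}\,dz\ \ge\ a\rho_\nu^{-m}\operatorname{mes}\Phi_\nu\ \ge\ a\nu .$$

Hence all cubes fail with probability at most $\exp(-a\nu)$, which is summable. It suffices to consider balls with rational centre and radius, so the Borel–Cantelli lemma and Fubini's theorem give the result. ∎

Say that $(e,s)$ is *$c$-flat* for a convex function $u$ if the interior of its domain contains a segment, of direction $e$ and some length $\ell>0$, along which the slopes of $u$ differ from $s$ by at most $c\ell^m$. For an affine function on the unit cube, the $c$-flat pairs have measure of order $c$. The failure of the order $m+1$ comes from the fact that such contributions can be accumulated over arbitrarily many scales.

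**Lemma 8:** For every $W>0$ there are a Lipschitz convex function $u$ on $I=[0,1]^m$, a number $c>0$ and a bounded Borel set $\Phi$ of $c$-flat pairs for $u$ such that $\operatorname{mes}\Phi\ge Wc$.

**Proof:** Put $\gamma=4^{-m}/(\sqrt m+2)$. Given a triple $(u,c,\Phi)$ with $\operatorname{mes}\Phi=Wc$, we shall construct one with ratio at least $W+\gamma$. This suffices, since we can start with $\Phi=\emptyset$. Let $L$ bound both the Lipschitz constant of $u$ and $|s|$ on $\Phi$. Below, $K$ denotes constants depending only on $m,c,L$.

We shall choose a large integer $J$, then a small $\varepsilon>0$, and then a small $r>0$ with $1/r$ an integer. Put

$$\bar c=2^m(\sqrt m+2)\varepsilon,\qquad\eta=\bar c\,r^m/c,$$

$$G(x)=\max_{0\le j\le J}b_j^Tx,\qquad b_j=\Big(\cos\frac{j\pi}{2J},\ \sin\frac{j\pi}{2J},\ 0,\dots,0\Big)^T .$$

The sectors $I_j=\{x\in I\mid G(x)=b_j^Tx\}$ have volume at most $K/J$. Let $\psi$ be the piecewise linear interpolant of $\xi^2/2$ at the multiples of $r$, and extend $u$ to $R^m$ by successive reflections in the facets of the unit grid. Define

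$$\bar u(x)=G(x)+\varepsilon\sum_{i=1}^m\psi(x_i)+\eta r\,u(x/r)\qquad(x\in I).$$

*Convexity.* Since $m\ge2$, we have $2\eta L\le\varepsilon r$ for small $r$. Let a line of direction $e$ cross the relative interior of a facet of the $r$-grid orthogonal to the $i$-th axis. There the slope of the second term jumps by $\varepsilon r|e_i|$. By the reflection symmetry and the sublinearity of the directional derivative of $u$, the slope of the third term jumps by at least $-2\eta L|e_i|$. Thus $\bar u$ is convex on all lines which avoid the faces of codimension two, and by continuity it is convex.

*Flat pairs at the large scale.* If all components of $e$ are positive, $G$ has constant slope $G(e)$ on the segment $\{\theta e\mid\frac14\le\theta\le\frac34\}$. The other two terms change the slopes by at most $(\sqrt m+1)\varepsilon$. Hence

$$\Phi_0=\{(e,s)\mid e_1,\dots,e_m>0,\ |s-G(e)|\le\varepsilon\}$$

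consists of $\bar c$-flat pairs for $\bar u$, and $\operatorname{mes}\Phi_0=2\gamma\bar c$.

*Flat pairs at the small scales.* Let $B$ be a cube of the $r$-grid contained in a sector $I_j$, and let $x_B$ be its centre. On $B$ the sum of the first two terms is affine, with gradient $k_B=b_j+\varepsilon x_B$. Hence the pairs $(e,\ k_B^Te+\eta s)$, with $(e,s)$ in the appropriate reflection of $\Phi$, are $\bar c$-flat for $\bar u$. They form a set $\Phi_B$ of measure $W\bar c\,r^m$, contained in the band $|s-k_B^Te|\le\eta L$. As $r\to0$ there are $(1-o(1))r^{-m}$ such cubes.

*Overlaps.* Since $\sigma\{e\mid|k^Te|\le\tau\}\le K\tau/|k|$, we have

$$\operatorname{mes}(\Phi_B\cap\Phi_{B'})\le K\varepsilon^2r^{2m}/|k_B-k_{B'}| .$$

For fixed $J$ and small $\varepsilon$, pairs of cubes in different sectors therefore contribute $O(\varepsilon^2)$ in total, uniformly in $r$. In one sector $k_B-k_{B'}=\varepsilon(x_B-x_{B'})$, so the remaining pairs of distinct cubes contribute at most

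$$K\varepsilon\sum_j\int_{I_j}\int_{I_j}\frac{dx\,dx'}{|x-x'|}\le K\varepsilon\sum_j(\operatorname{vol}I_j)^{2-1/m}\le K\varepsilon J^{-1+1/m}.$$

Finally, for $B\subset I_j$,

$$\operatorname{mes}(\Phi_B\cap\Phi_0)\le K\varepsilon r^m\,\sigma\{e\mid e_1,\dots,e_m>0,\ G(e)-b_j^Te\le K\varepsilon\}.$$

As $\varepsilon\to0$, the last factor tends to a limit which is at most $K/J$.

Thus, for large $J$ and then small $\varepsilon$, all pairwise overlaps add up to at most $\gamma\bar c/2$. For small $r$, the measures of the sets $\Phi_B$ add up to at least $(W-\gamma/2)\bar c$. The union of $\Phi_0$ and these sets then has measure at least $(W+\gamma)\bar c$. ∎

**Theorem 9:** If $m\ge2$, there is a $D$-convex function $f:R^m\to R^p$ with Lipschitz derivative such that, for almost every $C$, problem $(P_C)$ does not have growth of order $m+1$.

**Proof:** For each $\nu$ take $(u,c,\Phi)$ from Lemma 8 with $W=\nu^2(4\sqrt m/a_\nu)^m$. Put $\eta_\nu=r_\nu^m/(\nu c)$ and

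$$\Phi_\nu=\{(e,\eta_\nu s)\mid(e,s)\in\Phi\}.$$

Whatever the value of $\rho_\nu$, we have $\operatorname{mes}\Phi_\nu\ge Wr_\nu^m/\nu=\nu\rho_\nu^m$. Since $m\ge2$, we can choose $\rho_\nu\le1/\nu$ so small that $\eta_\nu L\le\rho_\nu/4$, where $L$ bounds the Lipschitz constant of $u$ and $|s|$ on $\Phi$.

Apply Lemma 7, and define a system by $w_{\nu,z}(x)=\eta_\nu r_\nu\,u(T_{\nu,z}^Tx/r_\nu)$. If $(T_{\nu,z}^Te,\ s-e^Tz)\in\Phi_\nu$, then $(e,\ s-e^Tz)$ is $(1/\nu)$-flat for $w_{\nu,z}$.

The inverse image of a null set under a submersion is null. Hence, for almost every $C$, the hypotheses of Lemma 6 hold with $\alpha=m+1$, $\delta_\nu=\ell_\nu^m/\nu$ and any closed ball $\Gamma\subset O_C$ centred on $H(e_C,s_C)$. ∎

Theorems 3 and 9 together give our main result.

**Corollary 10:** If $m=\dim D^0\ge2$, for any $\alpha>0$ the following statements are equivalent:

1°) For every $n$, every convex $X\subset R^n$ and every $D$-convex $f:X\to R^p$, problem $(P_C)$ has growth of order $\alpha$ for almost every $C$.

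2°) $\alpha>m+1$.

It remains to show that the dimension in Theorem 3 cannot be lowered. We shall use two known facts.

- The mass transference principle of Beresnevich and Velani (2006). Suppose that a sequence of intervals with radii $\tau_i\to0$ covers almost every point of an open interval infinitely often, and let $0<\beta<1$. Then the points of that interval lying in infinitely many of the concentric intervals of radii $\tau_i^{1/\beta}$ form a set of infinite $\beta$-dimensional Hausdorff measure.
- The slicing inequality [2.10.25 in Federer (1969)]. A subset of $R^{k}\times R$ has dimension at least $k+\beta$ if its sections over a set of positive measure in $R^k$ have infinite $\beta$-dimensional measure.

**Theorem 11:** If $n=m\ge2$, there is a $D$-convex function $f:R^n\to R^p$ with Lipschitz derivative such that, for every $\alpha>m+1$, the matrices $C$ for which $(P_C)$ does not have growth of order $\alpha$ form a set of dimension exactly $pn-1+m/(\alpha-1)$.

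**Proof:** Let $\rho_\nu=2^{-\nu^2}$, $\tau_\nu=\nu\rho_\nu^m$ and $\Phi_\nu=S^{m-1}\times[-\tau_\nu,\tau_\nu]$. Take the sets $P_\nu$ from Lemma 7, let all the functions $w_{\nu,z}$ be zero, and take $g$ from Lemma 6.

Near a matrix with $QC$ nonsingular, choose a box of smooth coordinates consisting of $s_C$, coordinates of $e_C$ and $pn-m$ further ones. Take it so small that a fixed closed ball $\Gamma$ is contained in $O_C$, and has interior meeting $H(e_C,s_C)$, for all $C$ in the box. By Lemma 7, for almost every value of the coordinates other than $s$, almost every $s$ lies in infinitely many of the intervals

$$|s-e^Tz|\le\tau_\nu\qquad(\nu\ge1,\ z\in P_\nu\cap\Gamma).$$

Let $0<\beta<m/(\alpha-1)$. By the two facts above, the matrices satisfying $|s_C-e_C^Tz|\le\tau_\nu^{1/\beta}$ for infinitely many such pairs $(\nu,z)$ form a set of dimension at least $pn-1+\beta$. This remains true after the set $N$ of Theorem 4 is removed.

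Each $P_\nu\cap\Gamma$ is finite, so infinitely many indices $\nu$ occur. Lemma 6 therefore applies to every remaining matrix with $\ell_\nu=r_\nu/2$ and $\delta_\nu=\tau_\nu^{1/\beta}$, because

$$\delta_\nu/\ell_\nu^{\alpha-1}=2^{-\nu^2(m/\beta-\alpha+1)+O(\nu)}\to0 .$$

Letting $\beta$ increase to $m/(\alpha-1)$ gives the lower bound, and Theorem 3 gives the upper bound. ∎

By adding variables constrained to be zero, Theorems 9 and 11 extend to every $n\ge m$. When the number of variables is fixed and smaller than $m$, Theorem 3 still holds, but we do not claim that its threshold is optimal.
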